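\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\KL}{D_{KL}}
\newcommand{\mm}{\mathcal{M}_{\tau}}
\newcommand{\Bell}{\mathcal{B}_{\tau}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert_{\infty}}
\newcommand{\pin}{\pi_{\mathrm{in}}}

\title{Outpacing Policy Iteration: The Optimal Rate of\\ Monotonic Improvement through Entropy Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a policy can be improved when each update costs one policy evaluation. Policy iteration shrinks the optimality gap by the discount factor $\gamma$ per evaluation. With horizon $H=1/(1-\gamma)$, it takes $H\log(1/\varepsilon)$ evaluations to reach relative accuracy $\varepsilon$. We show that this classical rate is not optimal. We propose an entropy-regularized value-based method that improves the regularized value in every state at every update, and that solves any unregularized MDP with $A$ actions in
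\[
(1+o(1))\,\frac{H\log(1/\varepsilon)}{\log_A H}
\]
evaluations, as $H\to\infty$ and $\varepsilon\to0$ with $\log A=o(\log H)$. The count does not depend on the number of states. We prove a lower bound with the same leading constant for all deterministic algorithms, and for all randomized algorithms at finite precision. We also show that the sense of monotonicity matters: if no evaluated policy may lose unregularized value, the rate $\gamma$ cannot be improved.
\end{abstract}

\section{Introduction}

Much of reinforcement learning (RL) alternates between evaluating a policy and updating it. Two things are asked of this loop in applications. It should not oscillate, since a degraded policy can damage the system that it controls. It should also finish in few rounds, since each evaluation requires new data or the solution of a large linear system.

Dynamic programming sets the standard on both counts. Policy iteration \citep{howard60} improves the value of every state at every update and contracts the optimality gap by the discount factor $\gamma$. It therefore needs at most about $H=1/(1-\gamma)$ evaluations to reduce the gap by a constant factor, however large the state space is. To our knowledge, no method based on policy evaluation has a better dependence on $H$ in general Markov decision processes (MDPs), unless its bound also grows with the number of states.

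Previous studies of monotonic improvement give up speed for safety. \citet{kakade02} and \citet{pirotta13} move only part of the way to the greedy policy. \citet{zhu20} proposed that entropy regularization makes such partial updates easier to control, and derived an interpolation coefficient from the regularization weights and an expected advantage. Their proposal raises a basic question. How much improvement can each update deliver, and can a regularized partial update deliver more than the greedy one?

In this paper we answer the question up to the leading constant. For MDPs with $A$ actions and $\log A=o(\log H)$, the best possible contraction per evaluation is
\[
\gamma^{(1+o(1))\log_A H}.
\]
Thus one policy evaluation is worth $\log_A H$ steps of value iteration, of which policy iteration realizes one in the worst case. The rate is attained by an entropy-regularized interpolation between the current policy and a reweighted copy of it, with a coefficient in closed form. Every update improves the regularized value, which is a lower bound on the true value. The matching lower bound makes no assumption on the form of the updates. As a by-product, an exactly optimal policy is found with $O(|\mathcal S|AH\log A)$ evaluations, compared with the bound $O(|\mathcal S|AH\log H)$ for policy iteration.

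We first review related work and fix notation. We then develop the method, show that it is optimal, and close with a discussion. The proofs are collected in the appendix.

\section{Related Work}

Conservative policy iteration \citep{kakade02} and safe policy iteration \citep{pirotta13} choose an interpolation coefficient by maximizing a lower bound on the improvement. \citet{zhu20} and \citet{zhu21} carried this idea to regularized value-based methods \citep{azar12,kozuno19}. We keep their combination of Boltzmann policies and linear interpolation, but use a different target policy and a state-dependent coefficient.

Another line of research studies rates under exact evaluation. Natural policy gradient and policy mirror descent converge linearly, with or without regularization, and their best general rate is $\gamma$ \citep{cen22,xiao22,lan23,johnson23}. Faster convergence is known near a regularized optimum \citep{cen22}. Lookahead of depth $m$ gives the rate $\gamma^m$ but requires $m$ Bellman backups per update \citep{efroni18}. Bounds that depend on the size of the MDP are known for policy iteration \citep{ye11,hansen13,scherrer16} and for interior-point methods \citep{leesidford14}.

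The closest lower bound is that of \citet{johnson23}, who show that the rate $\gamma$ is optimal for policy mirror descent with any step sizes, including policy iteration. \citet{goyal23} and \citet{leeryu23} prove lower bounds for methods whose iterates lie in a span generated by Bellman backups. These results concern particular families of updates. They leave open whether some other use of policy evaluations could be much faster.

Our method borrows several ideas. Multiplying action probabilities by values is the update of \citet{dayan97} and of reward-weighted regression \citep{peters07,strupl22}, which is known to be monotonic; see also \citet{asad25}. Exponentiated values appear in \citet{todorov06}, and decreasing temperatures in \citet{li24} and \citet{laan26}, among others. The new ingredients are the moving baseline in our update and the analysis of its residual. Our lower bound uses the resisting-oracle method of \citet{nemirovski83} with a new construction.

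\section{Preliminary}

\subsection{Value-based Reinforcement Learning}

An MDP consists of a finite state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, a transition kernel $P$, rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma\in[1/2,1)$. We put $H=1/(1-\gamma)\ge2$ and write
\[
(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s'),\qquad \ip{\pi}{Q}(s)=\sum_a\pi(a|s)Q(s,a).
\]
The state transition matrix of a policy $\pi$ is $P_\pi$. Inequalities between functions hold pointwise, $x^+=\max(x,0)$, and $\log$ is the natural logarithm.

\subsection{Entropy-regularized RL}

Let $\Omega_\pi(s)\in[0,\log A]$ be $\log A$ minus the entropy of $\pi(\cdot|s)$. At temperature $\tau\ge0$, the values of $\pi$ solve
\[
V^\pi_\tau=\ip{\pi}{Q^\pi_\tau}-\tau\Omega_\pi,\qquad Q^\pi_\tau=r+\gamma PV^\pi_\tau .
\]
This is the usual entropy bonus, shifted by a constant. The pointwise maxima over policies are $V^*_\tau$ and $Q^*_\tau$. We omit the subscript when $\tau=0$.

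For $\tau>0$, an action preference function $\Psi$ defines the Boltzmann policy $\pi_\Psi\propto\exp(\Psi/\tau)$. The mellowmax operator \citep{asadi17} and the soft Bellman operator are
\[
(\mm\Psi)(s)=\tau\log\Big(\frac1A\sum_ae^{\Psi(s,a)/\tau}\Big),\qquad \Bell\Psi=r+\gamma P\mm\Psi .
\]
The operator $\Bell$ is a monotone $\gamma$-contraction with fixed point $Q^*_\tau$, and $V^*_\tau=\mm Q^*_\tau$ \citep{geist19}. The following facts are also standard.

\begin{lemma}\label{lem:basic}
Let $\tau>0$, and let $\pi,\pi'$ be policies.
\begin{enumerate}
\item[(a)] $\ip{\pi}{\Psi}-\tau\Omega_\pi=\mm\Psi-\tau\KL(\pi\|\pi_\Psi)$.
\item[(b)] $V^{\pi'}_\tau-V^\pi_\tau=(I-\gamma P_{\pi'})^{-1}G^{\pi'}_\pi$, where $G^{\pi'}_\pi:=\ip{\pi'}{Q^\pi_\tau}-\tau\Omega_{\pi'}-V^\pi_\tau$ is the policy advantage.
\item[(c)] If $\Bell\Psi\le\Psi+c$ for a constant $c$, then $V^*_\tau\le\mm\Psi+Hc$.
\item[(d)] If $0\le\tau'\le\tau$, then $0\le V^\pi_{\tau'}-V^\pi_\tau\le(\tau-\tau')H\log A$. The same holds for $V^*_{\tau'}-V^*_\tau$.
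\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:basic}. \end{proof}

\subsection{Counting Policy Evaluations}

An algorithm is told $\mathcal S,\mathcal A,\gamma$ and $r$, but not $P$. In one \emph{evaluation} it chooses any policy $\pi$ and any $\tau\ge0$, and receives the whole function $Q^\pi_\tau$. Computation between evaluations is unrestricted. Let $N(H,A,\varepsilon)$ be the least number of evaluations with which a deterministic algorithm can guarantee an output $\hat\pi$ satisfying
\[
\norm{V^*-V^{\hat\pi}}\le\varepsilon H
\]
in every MDP with horizon $H$ and $A$ actions. Policy iteration gives $N\le\lceil H\log(1/\varepsilon)\rceil$ \citep{puterman94}.

Our lower bound permits a stronger \emph{extended query}. The algorithm chooses weights $\pi(a|s)\ge0$ with $\sum_a\pi(a|s)\le1$, any function $c$ on $\mathcal S\times\mathcal A$, and any functions $g,\nu$ on $\mathcal S$. It receives the unique $Q$ and $d$ that satisfy
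\begin{equation}\label{eq:query}
Q=c+\gamma PV,\qquad V=g+\ip{\pi}{Q},\qquad d=\nu+\gamma P_\pi^{\top}d .
\end{equation}
An evaluation is the case $c=r$, $g=-\tau\Omega_\pi$. A Bellman backup is the case $\pi=0$. The vector $d$ gives the discounted state distribution from any start, so exact policy gradients and expected policy advantages are available too.

\section{Proposed Method}

We introduce the update at a fixed temperature, show that it improves the policy, and bound the number of updates that it needs. The full algorithm then lowers the temperature in phases.

\subsection{Logarithmic Preference Update}

Fix $\tau>0$. At iteration $k$, let $\pi_k=\pi_{\Psi_k}$, $Q_k=Q^{\pi_k}_\tau$ and $V_k=V^{\pi_k}_\tau$. Soft policy iteration \citep{haarnoja18} would set $\Psi_{k+1}=Q_k$. We let the preferences lag behind the values:
\begin{equation}\label{eq:update}
\Psi_{k+1}=\Psi_k+\tau\log\Big(1+\frac{Q_k-\Psi_k}{\tau}\Big).
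\end{equation}
Write $x_k=Q_k-\Psi_k$ for the lag and $X_k=\ip{\pi_k}{x_k}$ for its mean. The new policy is $\pi_{k+1}=\pi_k(\tau+x_k)/(\tau+X_k)$. Where $X_k>0$, this is a partial update:
\begin{equation}\label{eq:interp}
\pi_{k+1}=\zeta_k\tilde\pi_k+(1-\zeta_k)\pi_k,\qquad
\tilde\pi_k=\frac{\pi_kx_k}{X_k},\qquad \zeta_k=\frac{X_k}{\tau+X_k}.
\end{equation}
The coefficient is computed state by state. It requires neither a maximum over states nor a state distribution.

\subsection{Lower Bound on Policy Improvement}

\begin{lemma}\label{lem:mono}
Provided that $\Psi_0\le Q_0$, the update \eqref{eq:update} is well defined, and for all $k\ge0$,
\[
\Psi_k\le\Psi_{k+1}\le Q_k\le Q_{k+1},\qquad
V_{k+1}-V_k\ \ge\ X_k\,\chi^2(\pi_{k+1}\|\pi_k)\ \ge\ 0 ,
\]
where $\chi^2(p\|q)=\sum_a(p(a)-q(a))^2/q(a)$. The condition holds for $\Psi_0=0$. It also holds for $\Psi_0=Q^\pi_\tau$ with any policy $\pi$, in which case $V_0\ge V^\pi_\tau$.
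\end{lemma}
\begin{proof} See Appendix~\ref{app:mono}. \end{proof}

\subsection{Bounding the Number of Updates}

Let $\rho_k=\Bell\Psi_k-\Psi_k$ be the Bellman residual. The following theorem is the source of the acceleration.

\begin{theorem}\label{thm:fixed}
Provided that [1] $\Psi_0\le Q_0$ and [2] $Q^*_\tau-\Psi_0\le\Lambda\tau$ for a constant $\Lambda$, the residual satisfies, at every state-action pair,
\begin{equation}\label{eq:residual}
\rho_{k+1}\le\big(1-e^{-(\Psi_{k+1}-\Psi_k)/\tau}\big)\rho_k .
\end{equation}
After $K\ge1$ evaluations,
\begin{equation}\label{eq:fixed}
\norm{V^*_\tau-V_K}\le H\norm{\rho_0^+}\big(1-e^{-\Lambda/K}\big)^K .
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:fixed}. \end{proof}

Eq.~\eqref{eq:residual} concerns one pair at a time and does not involve $\gamma$. For the residual at a pair to survive $K$ updates, its preference must rise by about $\tau\log K$ in most of them. The preference can rise by only $\Lambda\tau$ in total. Hence no residual survives much longer than $\Lambda/\log\Lambda$ updates.

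To make this precise, let $W$ be the Lambert function, so that $W(y)e^{W(y)}=y$ and $W(y)\sim\log y$ as $y\to\infty$. For any $L>0$,
\begin{equation}\label{eq:lambert}
K\ge\frac{\Lambda}{W(\Lambda/L)}
\quad\Longrightarrow\quad
\big(1-e^{-\Lambda/K}\big)^K\le\exp\big(-Ke^{-\Lambda/K}\big)\le e^{-L}.
\end{equation}
We set $K(\Lambda)=\big\lceil\Lambda/W\big(\Lambda/\log(H\Lambda)\big)\big\rceil$.

\subsection{Algorithm for Fast Monotonic Improvement}

\subsubsection*{Temperature Update}

Dividing the temperature by $1+\eta$ moves the regularized optimum by at most $\eta H\log A$ times the new temperature. Theorem~\ref{thm:fixed} tells us how many updates close that distance. Algorithm~\ref{alg} repeats this step. It takes a scale $R>0$ with $\norm{V^*-V^{\pin}}\le RH$, where $\pin$ is the initial policy. The choice $R=1$ is always valid.

\begin{algorithm}[t]
\KwIn{initial policy $\pin$, scale $R$, cooling parameter $\eta\in(0,1]$, last phase $T$}
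\KwOut{policy $\pi$}
$\pi\leftarrow\pin$\;
\For{$t=0,1,\dots,T$}{
  $\tau\leftarrow R(1+\eta)^{-t}/\log A$\;
  $\Lambda\leftarrow2H\log A$ if $t=0$, and $\Lambda\leftarrow\eta H\log A+2$ otherwise\;
  $\Psi\leftarrow Q^\pi_\tau$\;
  \For{$k=1,\dots,K(\Lambda)$}{
    $\Psi\leftarrow\Psi+\tau\log\big(1+(Q^{\pi_\Psi}_\tau-\Psi)/\tau\big)$\;
  }
  $\pi\leftarrow\pi_\Psi$\;
}
\caption{Logarithmic Soft Policy Iteration}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:anneal}
Provided that $\norm{V^*-V^{\pin}}\le RH$, Algorithm~\ref{alg} uses
\[
1+K(2H\log A)+T\big(1+K(\eta H\log A+2)\big)
\]
evaluations and returns a policy with $\norm{V^*-V^\pi}\le2RH(1+\eta)^{-T}$. Along the entire run, the regularized value of the evaluated policy, at the current temperature, is nondecreasing in every state.
\end{theorem}
\begin{proof} See Appendix~\ref{app:anneal}. \end{proof}

\subsubsection*{Deployment}

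By Lemma~\ref{lem:basic}(d), the quantity that increases is a lower bound on the true value. If trial policies can be evaluated without being deployed, the deployed policies can be made monotonic in the true value as well. Keep an incumbent $\bar\pi$, initially $\pin$. After each phase, replace it by a greedy policy for $\max(Q^{\bar\pi},Q^\pi)$. By generalized policy improvement \citep{barreto17}, the new value is at least $\max(V^{\bar\pi},V^\pi)$ in every state. This adds two evaluations per phase and does not change the asymptotic counts below.

\subsubsection*{Evaluation Errors}

The update does not depend on exact arithmetic. Lowering all preferences by a constant leaves the policy unchanged and keeps errors from compounding. An estimate with two-sided error $\xi/2$ meets condition [1] below after subtracting $\xi/2$.

\begin{lemma}\label{lem:error}
Suppose that [1] $Q_k-\xi\le\widehat Q_k\le Q_k$ for all $k$; [2] $\Psi_0\le Q_0-\xi$; and [3] $Q^*_\tau-\Psi_0\le\Lambda\tau$. Then the update
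$\Psi_{k+1}=\Psi_k+\tau\log\big(1+(\widehat Q_k-\Psi_k)/\tau\big)-H\xi$
satisfies $V_{k+1}\ge V_k-H\xi$ and
\[
\norm{V^*_\tau-V_K}\le H\norm{\rho_0^+}\big(1-e^{-\Lambda/K-H\xi/\tau}\big)^K+2KH\xi .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:error}. \end{proof}

\section{Optimality Results}

\subsection{Lower Bound for Arbitrary Update Rules}

One might hope to do better by using momentum, other regularizers, or interpolation among all past policies. The next theorem covers all such schemes.

\begin{theorem}\label{thm:lower}
Let $\tau\ge0$, $K\ge0$ and $m\ge1$, with $M:=A^m\ge3$.
\begin{enumerate}
\item[(a)] For every deterministic algorithm that makes $K$ extended queries, there is an MDP with $O((K+1)^2M^3)$ states in which its output $\hat\pi$ satisfies
\begin{equation}\label{eq:lower}
\norm{V^*_\tau-V^{\hat\pi}_\tau}\ \ge\ H\Big(\gamma^m\Big(1-\frac2M\Big)\Big)^{K+1}-(K+1)\tau\log M .
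\end{equation}
\item[(b)] Fix any $\xi>0$ and $B\ge1$. Suppose that a randomized algorithm makes $K$ rounds of $B$ simultaneous extended queries, and that each query returns only $Q$, with an adversarial sup-norm error of at most $\xi(\norm c+\norm g)$. Then there are an MDP and a choice of errors for which \eqref{eq:lower} holds with probability at least $0.99$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

In the hard MDP, each level hides a good sequence of $m$ actions. A policy that does not know the sequence follows it with probability at most $A^{-m}$. This is small enough that the other sequences can cancel its effect on the value, so each query uncovers only one level. The cancellation costs a factor of about $1-A^{-m}$ per level and discounting costs $\gamma^m$. Their product is largest near $m=\log_AH$.

\subsection{The Optimal Rate}

Theorems~\ref{thm:anneal} and~\ref{thm:lower} together give our main result.

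\begin{theorem}\label{thm:main}
Uniformly over $H\ge2$, $A\ge2$ and $0<\varepsilon\le1/2$,
\[
1+N(H,A,\varepsilon)=\Theta\Big(\frac{H\log(1/\varepsilon)}{1+\log_AH}\Big).
\]
If $H\to\infty$ and $\varepsilon\to0$ with $\log A=o(\log H)$, then
\[
N(H,A,\varepsilon)=(1+o(1))\,\frac{H\log(1/\varepsilon)}{\log_AH},
\]
and Algorithm~\ref{alg} with $\eta=1/\log H$ attains this count. Both statements remain true if extended queries are allowed.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The classical bound for policy iteration is therefore of optimal order exactly when $\log A=\Omega(\log H)$.

The gain carries over to exact solution. \citet{scherrer16} bounds the number of updates of policy iteration by $|\mathcal S|(A-1)\lceil H\log H\rceil$. His elimination argument, which builds on \citet{ye11} and \citet{hansen13}, can be combined with Algorithm~\ref{alg} to replace $\log H$ by $\log A$.

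\begin{corollary}\label{cor:exact}
An optimal deterministic policy can be found with $O(|\mathcal S|AH\log A)$ evaluations.
\end{corollary}
\begin{proof} See Appendix~\ref{app:exact}. \end{proof}

\subsection{Monotonicity without Regularization}

Algorithm~\ref{alg} may evaluate a policy that trades some return for entropy. Any method that beats the rate $\gamma$ must likewise be willing to lose return.

\begin{theorem}\label{thm:strict}
Consider a deterministic algorithm that receives $\pin$, makes $K$ evaluations, and in every MDP evaluates and outputs only policies with $V^\pi\ge V^{\pin}$. For every $\delta\in(0,1]$ there are a two-action MDP with $K+3$ states and a policy $\pin$ for which
\[
\norm{V^*-V^{\hat\pi}}\ge\gamma^{K+1}H-\delta .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:strict}. \end{proof}

The proof uses a chain of the kind found in \citet{johnson23}. The theorem applies to policy iteration itself, so the speedup in Theorem~\ref{thm:main} is not an artifact of a loose analysis of that method.

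\section{Discussion and Conclusion}

We determined the number of policy evaluations needed to solve a discounted MDP with an unrestricted number of states. If every evaluated policy must improve the true value in every state, the rate of policy iteration is optimal. If improvement is measured with an entropy bonus that decreases to zero, a partial update is faster by the factor $\log_AH$, and no update rule does better. This gives a precise form to the view of \citet{zhu20} that entropy regularization helps monotonic improvement.

Our results count evaluations. They do not bound arithmetic or samples, and we report no experiments. Lemma~\ref{lem:error} treats sup-norm errors only. Since \eqref{eq:update} changes only the regression target of soft policy iteration, a natural next step is to analyze it under the average errors of a function approximator. We also do not know whether undamped soft policy iteration attains the optimal rate, or whether Theorem~\ref{thm:lower} extends to randomized algorithms with infinitely precise answers.

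\begin{thebibliography}{99}\small
\bibitem[Asad et al.(2025)]{asad25} Asad, R.; Babanezhad, R.; Laradji, I.; Le Roux, N.; and Vaswani, S. 2025. Fast convergence of softmax policy mirror ascent. In \emph{AISTATS}.
\bibitem[Asadi and Littman(2017)]{asadi17} Asadi, K.; and Littman, M. 2017. An alternative softmax operator for reinforcement learning. In \emph{ICML}.
\bibitem[Azar et al.(2012)]{azar12} Azar, M.~G.; G\'omez, V.; and Kappen, H. 2012. Dynamic policy programming. \emph{JMLR} 13.
\bibitem[Barreto et al.(2017)]{barreto17} Barreto, A.; et al. 2017. Successor features for transfer in reinforcement learning. In \emph{NeurIPS}.
\bibitem[Cen et al.(2022)]{cen22} Cen, S.; Cheng, C.; Chen, Y.; Wei, Y.; and Chi, Y. 2022. Fast global convergence of natural policy gradient methods with entropy regularization. \emph{Operations Research} 70.
\bibitem[Dayan and Hinton(1997)]{dayan97} Dayan, P.; and Hinton, G. 1997. Using expectation-maximization for reinforcement learning. \emph{Neural Computation} 9.
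\bibitem[Efroni et al.(2018)]{efroni18} Efroni, Y.; Dalal, G.; Scherrer, B.; and Mannor, S. 2018. Beyond the one-step greedy approach in reinforcement learning. In \emph{ICML}.
\bibitem[Geist et al.(2019)]{geist19} Geist, M.; Scherrer, B.; and Pietquin, O. 2019. A theory of regularized Markov decision processes. In \emph{ICML}.
\bibitem[Goyal and Grand-Cl\'ement(2023)]{goyal23} Goyal, V.; and Grand-Cl\'ement, J. 2023. A first-order approach to accelerated value iteration. \emph{Operations Research} 71.
\bibitem[Haarnoja et al.(2018)]{haarnoja18} Haarnoja, T.; Zhou, A.; Abbeel, P.; and Levine, S. 2018. Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor. In \emph{ICML}.
\bibitem[Hansen et al.(2013)]{hansen13} Hansen, T.~D.; Miltersen, P.~B.; and Zwick, U. 2013. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. \emph{Journal of the ACM} 60.
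\bibitem[Howard(1960)]{howard60} Howard, R. 1960. \emph{Dynamic Programming and Markov Processes}. MIT Press.
\bibitem[Johnson et al.(2023)]{johnson23} Johnson, E.; Pike-Burke, C.; and Rebeschini, P. 2023. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. In \emph{NeurIPS}.
\bibitem[Kakade and Langford(2002)]{kakade02} Kakade, S.; and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In \emph{ICML}.
\bibitem[Kozuno et al.(2019)]{kozuno19} Kozuno, T.; Uchibe, E.; and Doya, K. 2019. Theoretical analysis of efficiency and robustness of softmax and gap-increasing operators in reinforcement learning. In \emph{AISTATS}.
\bibitem[Lan(2023)]{lan23} Lan, G. 2023. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. \emph{Mathematical Programming} 198.
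\bibitem[Lee and Ryu(2023)]{leeryu23} Lee, J.; and Ryu, E. 2023. Accelerating value iteration with anchoring. In \emph{NeurIPS}.
\bibitem[Lee and Sidford(2014)]{leesidford14} Lee, Y.~T.; and Sidford, A. 2014. Path finding methods for linear programming. In \emph{FOCS}.
\bibitem[Li et al.(2024)]{li24} Li, Y.; Lan, G.; and Zhao, T. 2024. Homotopic policy mirror descent. \emph{Mathematical Programming}.
\bibitem[Nemirovski and Yudin(1983)]{nemirovski83} Nemirovski, A.; and Yudin, D. 1983. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\bibitem[Peters and Schaal(2007)]{peters07} Peters, J.; and Schaal, S. 2007. Reinforcement learning by reward-weighted regression for operational space control. In \emph{ICML}.
\bibitem[Pirotta et al.(2013)]{pirotta13} Pirotta, M.; Restelli, M.; Pecorino, A.; and Calandriello, D. 2013. Safe policy iteration. In \emph{ICML}.
\bibitem[Puterman(1994)]{puterman94} Puterman, M. 1994. \emph{Markov Decision Processes}. Wiley.
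\bibitem[Scherrer(2016)]{scherrer16} Scherrer, B. 2016. Improved and generalized upper bounds on the complexity of policy iteration. \emph{Mathematics of Operations Research} 41.
\bibitem[\v{S}trupl et al.(2022)]{strupl22} \v{S}trupl, M.; Faccio, F.; Ashley, D.; Srivastava, R.; and Schmidhuber, J. 2022. Reward-weighted regression converges to a global optimum. In \emph{AAAI}.
\bibitem[Todorov(2006)]{todorov06} Todorov, E. 2006. Linearly-solvable Markov decision problems. In \emph{NeurIPS}.
\bibitem[van der Laan and Kallus(2026)]{laan26} van der Laan, L.; and Kallus, N. 2026. Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing. arXiv:2512.23927.
\bibitem[Xiao(2022)]{xiao22} Xiao, L. 2022. On the convergence rates of policy gradient methods. \emph{JMLR} 23.
\bibitem[Ye(2011)]{ye11} Ye, Y. 2011. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Mathematics of Operations Research} 36.
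\bibitem[Zhu et al.(2021)]{zhu21} Zhu, L.; Kitamura, T.; and Matsubara, T. 2021. Cautious policy programming: Exploiting KL regularization for monotonic policy improvement in reinforcement learning. arXiv:2107.05798.
\bibitem[Zhu and Matsubara(2020)]{zhu20} Zhu, L.; and Matsubara, T. 2020. Ensuring monotonic policy improvement in entropy-regularized value-based reinforcement learning. arXiv:2008.10806.
\end{thebibliography}

\appendix
\section{Appendix}

Throughout, $\psi(x)=\tau\log(1+x/\tau)$ for $x\ge0$. This function is concave and satisfies
\[
0\le\psi(x)\le x,\qquad \psi'(x)=\frac{\tau}{\tau+x}=e^{-\psi(x)/\tau}.
\]
We write $u_k=\mm\Psi_k$.

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

(a) Substitute $\Psi=\mm\Psi+\tau\log(A\pi_\Psi)$ and $\Omega_\pi=\ip{\pi}{\log(A\pi)}$.

(b) The Bellman equations give $V^{\pi'}_\tau-V^\pi_\tau=G^{\pi'}_\pi+\gamma P_{\pi'}(V^{\pi'}_\tau-V^\pi_\tau)$.

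(c) We have $\Bell(\Psi+Hc)\le\Psi+c+\gamma Hc=\Psi+Hc$. Iterating the monotone contraction $\Bell$ gives $Q^*_\tau\le\Psi+Hc$. Now apply $\mm$.

(d) The difference equals $(\tau-\tau')(I-\gamma P_\pi)^{-1}\Omega_\pi$. Taking maxima over $\pi$ gives the claim for optimal values. \qed

\subsection{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

Since $Q_k=\Psi_k+x_k$, Lemma~\ref{lem:basic}(a) gives, for any policy $\pi$,
\[
\ip{\pi}{Q_k}-\tau\Omega_\pi=u_k+\ip{\pi}{x_k}-\tau\KL(\pi\|\pi_k).
\]
Taking $\pi=\pi_k$ and then subtracting, we obtain
\begin{equation}\label{eq:identities}
V_k=u_k+X_k,\qquad G^{\pi}_{\pi_k}=\ip{\pi-\pi_k}{x_k}-\tau\KL(\pi\|\pi_k).
\end{equation}

Assume inductively that $x_k\ge0$. Then \eqref{eq:update} is defined, and $0\le\psi(x)\le x$ gives $\Psi_k\le\Psi_{k+1}\le Q_k$. The new policy satisfies $\pi_{k+1}/\pi_k-1=(x_k-X_k)/(\tau+X_k)$. Therefore
\[
\ip{\pi_{k+1}-\pi_k}{x_k}=\frac{\ip{\pi_k}{(x_k-X_k)^2}}{\tau+X_k}=(\tau+X_k)\,\chi^2(\pi_{k+1}\|\pi_k).
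\]
Since $\KL\le\chi^2$, Eq.~\eqref{eq:identities} yields $G^{\pi_{k+1}}_{\pi_k}\ge X_k\chi^2(\pi_{k+1}\|\pi_k)\ge0$. Lemma~\ref{lem:basic}(b) gives the bound on $V_{k+1}-V_k$. Hence $Q_{k+1}\ge Q_k\ge\Psi_{k+1}$, which completes the induction.

If $\Psi_0=0$, then $\pi_0$ is uniform and $\Omega_{\pi_0}=0$, so $Q_0\ge0$. If $\Psi_0=Q^\pi_\tau$, then Lemma~\ref{lem:basic}(a) gives $G^{\pi_0}_\pi=\tau\KL(\pi\|\pi_0)\ge0$. Thus $V_0\ge V^\pi_\tau$ and $Q_0\ge\Psi_0$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

The update multiplies $e^{\Psi_k/\tau}$ by $1+x_k/\tau$. Averaging over actions shows that it multiplies $e^{u_k/\tau}$ by $1+X_k/\tau$. So the state values obey the same recursion as the preferences:
\[
u_{k+1}=u_k+\psi(X_k).
\]
By \eqref{eq:identities},
\begin{equation}\label{eq:lag}
x_k=r+\gamma P(u_k+X_k)-\Psi_k=\rho_k+\gamma PX_k .
\end{equation}
Lemma~\ref{lem:mono} gives $x_k\ge0$ and $X_k\ge0$. Concavity and $\psi(0)=0$ give $\gamma P\psi(X_k)\le\psi(\gamma PX_k)$. Hence
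\begin{align*}
\rho_{k+1}&=\rho_k+\gamma P\psi(X_k)-\psi(x_k)\\
&\le\rho_k+\psi(x_k-\rho_k)-\psi(x_k)\\
&\le\big(1-\psi'(x_k)\big)\rho_k .
\end{align*}
The last step bounds $\psi$ by its tangent at $x_k$, which is valid for either sign of $\rho_k$. Since $\psi'(x_k)=e^{-(\Psi_{k+1}-\Psi_k)/\tau}$, this proves \eqref{eq:residual}.

Fix a state-action pair and put $t_k=(\Psi_{k+1}-\Psi_k)/\tau\ge0$ at that pair. Because $\Psi_K\le Q_K\le Q^*_\tau$, we have $\sum_{k<K}t_k\le\Lambda$. Two applications of the inequality of arithmetic and geometric means give
\[
\rho_K^+\le\rho_0^+\prod_{k<K}(1-e^{-t_k})
\le\rho_0^+\Big(1-\frac1K\sum_{k<K}e^{-t_k}\Big)^K
\le\rho_0^+\big(1-e^{-\Lambda/K}\big)^K .
\]
Finally, Lemma~\ref{lem:basic}(c) and $V_K=u_K+X_K\ge u_K$ give $V^*_\tau-V_K\le H\norm{\rho_K^+}$. \qed

\subsection{Proof of Theorem~\ref{thm:anneal}}\label{app:anneal}

Each phase uses one evaluation to initialize $\Psi$ and $K(\Lambda)$ evaluations in its inner loop, which gives the count. Within a phase, the regularized values are nondecreasing by Lemma~\ref{lem:mono}. Lowering the temperature cannot decrease them, by Lemma~\ref{lem:basic}(d).

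Let $\tau_t$ and $\Lambda_t$ be the parameters of phase $t$. We claim that
\[
V^*_{\tau_t}-V^\pi_{\tau_t}\le\Lambda_t\tau_t\ \text{ at the start of phase }t,
\qquad
V^*_{\tau_t}-V^\pi_{\tau_t}\le\tau_t\ \text{ at its end}.
\]
For $t=0$, Lemma~\ref{lem:basic}(d) bounds the initial gap by $RH+\tau_0H\log A=2RH=\Lambda_0\tau_0$.

Suppose that the first inequality holds in phase $t$. Then $\Psi_0=Q^\pi_{\tau_t}$ satisfies $0\le Q^*_{\tau_t}-\Psi_0\le\Lambda_t\tau_t$. Monotonicity of the Bellman operator gives $\rho_0\le Q^*_{\tau_t}-\Psi_0\le\Lambda_t\tau_t$. By Theorem~\ref{thm:fixed} and \eqref{eq:lambert} with $L=\log(H\Lambda_t)$, the gap at the end of the phase is at most $H\Lambda_t\tau_t/(H\Lambda_t)=\tau_t$. By Lemma~\ref{lem:basic}(d), the gap at the start of the next phase is at most
\[
(\tau_t-\tau_{t+1})H\log A+\tau_t=(\eta H\log A+1+\eta)\tau_{t+1}\le\Lambda_{t+1}\tau_{t+1}.
\]
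This proves the claim. At termination, since $1/\log A\le2\le H$,
\[
V^*-V^\pi\le V^*-V^\pi_{\tau_T}\le\tau_T(H\log A+1)\le2RH(1+\eta)^{-T}. \qed
\]

\subsection{Proof of Lemma~\ref{lem:error}}\label{app:error}

Eqs.~\eqref{eq:identities} and \eqref{eq:lag} hold for any preferences. Put $\hat x_k=\widehat Q_k-\Psi_k\in[x_k-\xi,x_k]$ and $\widehat X_k=\ip{\pi_k}{\hat x_k}$. Assume inductively that $x_k\ge\xi$, so that $\hat x_k\ge0$.

The calculation in Appendix~\ref{app:mono} gives $\ip{\pi_{k+1}-\pi_k}{\hat x_k}\ge\tau\KL(\pi_{k+1}\|\pi_k)$. Since $0\le x_k-\hat x_k\le\xi$, it follows that $G^{\pi_{k+1}}_{\pi_k}\ge-\xi$, and so $V_{k+1}\ge V_k-H\xi$. The induction continues because
\[
\Psi_{k+1}\le Q_k-H\xi\le Q_{k+1}+\gamma H\xi-H\xi=Q_{k+1}-\xi .
\]

Next, $u_{k+1}=u_k+\psi(\widehat X_k)-H\xi$, and \eqref{eq:lag} gives $\gamma P\widehat X_k\le\hat x_k+\xi-\rho_k$. Jensen's inequality and the tangent bound now yield
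\[
\rho_{k+1}=\rho_k+\gamma P\psi(\widehat X_k)-\psi(\hat x_k)+\xi
\le\big(1-e^{-\psi(\hat x_k)/\tau}\big)\rho_k+2\xi .
\]
Moreover, $\sum_{k<K}\psi(\hat x_k)=\Psi_K-\Psi_0+KH\xi\le\Lambda\tau+KH\xi$. The product bound of Appendix~\ref{app:fixed} gives $\rho_K^+\le\rho_0^+(1-e^{-\Lambda/K-H\xi/\tau})^K+2K\xi$. Lemma~\ref{lem:basic}(c) and $V_K\ge u_K$ finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $\kappa=1/(M-1)$ and $\lambda=\gamma^m(1-2/M)$. We may assume that the right-hand side of \eqref{eq:lower} is positive. Let $n\ge8(K+1)M^2$ be a multiple of $M$.

\paragraph{Step 1: a family of MDPs.}
There are levels $h=0,\dots,K+1$, each with $n$ \emph{entry states} $(h,i)$. The states of level $0$ are absorbing under all actions. The first $n/M$ of them have reward $1$ and label $\sigma_0(i)=1$. The others have reward $0$ and label $\sigma_0(i)=-\kappa$. These labels sum to zero. All rewards at higher levels are zero.

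For $h\ge1$, the state $(h,i)$ is the root of a deterministic tree in which the agent takes $m$ actions. Each sequence $z\in\mathcal A^m$ identifies the last state-action pair of a path, which we call an \emph{exit}. Exit $z$ moves to $(h-1,j)$ with probability
\begin{equation}\label{eq:kernel}
\frac1n\Big(1+\frac{\sigma_h(i)\,\beta_{h,i}(z)\,\sigma_{h-1}(j)}{\kappa}\Big).
\end{equation}
The parameters must satisfy two conditions:
\begin{itemize}
\item $\sigma_h\in[-\kappa,1]^n$ sums to zero, and at most $2K+2$ of its entries lie outside $\{-\kappa,1\}$;
\item $\beta_{h,i}$ equals $1$ at one exit and lies in $[-\kappa,0]$ at the others.
\end{itemize}
The interval $[-\kappa,1]$ is closed under multiplication, so \eqref{eq:kernel} is a probability distribution. Each $\sigma_h$ has an entry equal to $1$, since otherwise its sum would be at most $2K+2-\kappa(n-2K-2)<0$.

For a function $f$ on states, define
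\[
\bar f_h=\frac1n\sum_if(h,i),\qquad C_h(f)=\frac1{n\kappa}\sum_i\sigma_h(i)f(h,i).
\]
At an exit we then have
\begin{equation}\label{eq:exit}
(Pf)(h,i,z)=\bar f_{h-1}+\sigma_h(i)\beta_{h,i}(z)\,C_{h-1}(f).
\end{equation}
Let $\mathsf M_k$ be the MDP that uses \eqref{eq:kernel} at levels $h\le k$ and the uniform distribution $1/n$ at higher levels. The hard instance will be $\mathsf M_{K+1}$. It has at most $(K+2)nM$ states, and part (a) uses $n=8(K+1)M^2$.

For weights $\pi$, let $\omega^\pi_{h,i}(z)$ be the product of the weights of the $m$ actions along $z$, and write $\ip{\omega}{\beta}=\sum_z\omega(z)\beta(z)$.

\paragraph{Step 2: optimal values in $\mathsf M_{K+1}$.}
Write $v=V^*_\tau$ and $\Delta_h=C_h(v)$. Then $0\le v\le H$ and $\Delta_0=H(1-1/M)$. Since $\sigma_h$ sums to zero and is at least $-\kappa$,
\begin{equation}\label{eq:positive}
\sum_i\sigma_h(i)^+\le n\kappa .
\end{equation}
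In particular $\Delta_h\le H$.

The regularization cost of crossing one tree lies between $0$ and $\tau m\log A=\tau\log M$. If $\Delta_{h-1}\ge0$, Eq.~\eqref{eq:exit} therefore gives
\begin{equation}\label{eq:root}
v(h,i)=\gamma^m\Big(\bar v_{h-1}+\Delta_{h-1}\max_z\sigma_h(i)\beta_{h,i}(z)\Big)-e_{h,i},
\qquad 0\le e_{h,i}\le\tau\log M .
\end{equation}
Let $\varphi(y)=y^2$ for $y\ge0$ and $\varphi(y)=-\kappa y^2$ for $y<0$. Then $y\max_z\big(y\beta_{h,i}(z)\big)\ge\varphi(y)$. The affine function that agrees with $\varphi$ at $-\kappa$ and at $1$ takes the value $\kappa(1-\kappa)$ at $0$. It differs from $\varphi$ by at most $2$ on $[-\kappa,1]$. The conditions on $\sigma_h$ thus imply
\[
\frac1{n\kappa}\sum_i\varphi(\sigma_h(i))\ \ge\ 1-\kappa-\frac{4(K+1)}{n\kappa}\ \ge\ 1-\frac2M ,
\]
where we used $2/M-\kappa\ge1/(2M)$ for $M\ge3$ and the choice of $n$.

Applying $C_h$ to \eqref{eq:root} and using \eqref{eq:positive}, we get $\Delta_h\ge\lambda\Delta_{h-1}-\tau\log M$. By induction,
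\[
\Delta_h\ge\lambda^h\Delta_0-h\tau\log M>0\qquad(0\le h\le K).
\]
Positivity follows from that of the right-hand side of \eqref{eq:lower}.

Now take any policy $\hat\pi$ and any $i$ with $\sigma_{K+1}(i)=1$. Following $\hat\pi$ through the first tree and acting optimally afterwards earns at most $\gamma^m\big(\bar v_K+\ip{\omega^{\hat\pi}_{K+1,i}}{\beta_{K+1,i}}\Delta_K\big)$. Comparing with \eqref{eq:root},
\begin{equation}\label{eq:gap}
\norm{V^*_\tau-V^{\hat\pi}_\tau}\ \ge\ \gamma^m\Delta_K\big(1-\ip{\omega^{\hat\pi}_{K+1,i}}{\beta_{K+1,i}}\big)-\tau\log M .
\end{equation}
If the inner product is zero, this exceeds the right-hand side of \eqref{eq:lower} by at least $\gamma^m\lambda^KH/M$. That margin does not depend on $n$.

\paragraph{Step 3: proof of (a).}
Treat the output $\hat\pi$ as query $K+1$. We choose level $k$ when query $k$ arrives, and answer that query in $\mathsf M_k$. Let $\pi^{(k)}$ be its weights. Let $V^{(k)}$ and $d^{(k)}$ be the solutions of \eqref{eq:query} in $\mathsf M_k$. For the exit $(s,a)=(h,i,z)$, put $F^{(k)}_{h,i}(z)=d^{(k)}(s)\pi^{(k)}(a|s)$.

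We first choose $\beta_{k,i}$. Write $\omega=\omega^{\pi^{(k)}}_{k,i}$ and let $z^*$ minimize $\omega$. Set $\beta_{k,i}(z^*)=1$. At every other exit, use the value
\[
-\,\omega(z^*)\Big/\sum_{z\ne z^*}\omega(z)\ \in\ [-\kappa,0],
\]
or $0$ if the denominator vanishes. Then $\ip{\omega}{\beta_{k,i}}=0$.

Values at levels below $k$ do not depend on level $k$. By \eqref{eq:exit}, passing from $\mathsf M_{k-1}$ to $\mathsf M_k$ therefore changes the value of query $k$ at $(k,i)$ by
\begin{equation}\label{eq:change}
\gamma^m\,\sigma_k(i)\,\ip{\omega}{\beta_{k,i}}\,C_{k-1}(V^{(k)}),
\end{equation}
which is zero. So the numbers $V^{(k)}(k,i)$ are determined before $\sigma_k$ is chosen.

Now consider the vectors $\sigma\in[-\kappa,1]^n$ that sum to zero and satisfy
\begin{align}
\sum_i\sigma(i)V^{(l)}(k,i)&=0\qquad(1\le l\le k),\label{eq:right}\\
\sum_i\sigma(i)\ip{F^{(l)}_{k,i}}{\beta_{k,i}}&=0\qquad(1\le l<k).\label{eq:left}
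\end{align}
They form a polytope that contains $0$. It is defined by the box and $2k$ equalities, so each of its vertices has at most $2k\le2K+2$ entries outside $\{-\kappa,1\}$. Let $\sigma_k$ be a vertex.

It remains to check that every answer is correct in $\mathsf M_{K+1}$. Fix a query $l$. The kernels of $\mathsf M_{K+1}$ and $\mathsf M_l$ differ by one rank-one term from \eqref{eq:kernel} for each level $h>l$. The term for level $h$ annihilates $V^{(l)}$, because $C_{h-1}(V^{(l)})=0$ by \eqref{eq:right}. Its transpose annihilates the flow $F^{(l)}$, by \eqref{eq:left}. Hence the answer given to query $l$ also solves \eqref{eq:query} in $\mathsf M_{K+1}$, and the solution is unique.

The algorithm therefore makes the same queries and returns the same $\hat\pi$ in $\mathsf M_{K+1}$. The inner product in \eqref{eq:gap} is zero by construction, which proves (a).

\paragraph{Step 4: proof of (b).}
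Draw the parameters of levels $1,\dots,K+1$ independently. Let $\sigma_h$ be a uniformly random permutation of $\sigma_0$. Let $\beta_{h,i}$ equal $1$ at a uniformly random exit and $-\kappa$ elsewhere, so that each $\beta_{h,i}(z)$ has mean zero.

Consider the idealized interaction in which round $k$ is answered in $\mathsf M_k$. The queries of round $k$ are then independent of levels $k,\dots,K+1$, and the output is independent of level $K+1$. We show that, as $n\to\infty$ with all other parameters fixed, all idealized answers are within the allowed error with probability tending to one.

Fix a query of round $k$, with solution $(Q,V)$ in $\mathsf M_k$. By linearity we may assume $\norm c+\norm g=1$, so that $\norm V\le H$. If $Q'$ is the solution in $\mathsf M_{K+1}$, then \eqref{eq:exit} and the contraction property give
\begin{equation}\label{eq:perturb}
\norm{Q-Q'}\le H\max_{k\le h\le K}|C_h(V)| .
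\end{equation}
If $\norm f\le H$ and $f$ is independent of $\sigma_h$, the variance formula for a random permutation gives $\mathbb E\,C_h(f)^2\le2H^2/(n\kappa^2)$. This applies to $f=V$ when $h>k$.

For $h=k$, the value $V(k,i)$ is its counterpart in $\mathsf M_{k-1}$ plus the term \eqref{eq:change}. The counterpart is independent of $\sigma_k$, so the same variance bound applies to it. The term \eqref{eq:change} contributes
\[
\frac{\gamma^mC_{k-1}(V)}{n\kappa}\sum_i\sigma_k(i)^2\ip{\omega^\pi_{k,i}}{\beta_{k,i}}
\]
to $C_k(V)$. Condition on the query, the lower levels and $\sigma_k$. The factor $C_{k-1}(V)$ is then fixed and at most $H/\kappa$ in absolute value. The summands are independent, have mean zero, and are bounded by $1$. So this contribution also has second moment $O(1/n)$.

Chebyshev's inequality and a union bound over the levels and the $KB$ queries show that \eqref{eq:perturb} is at most $\xi$ for every query, with probability tending to one. Let the adversary give the idealized answer whenever it is allowed, and the exact answer otherwise. The real and idealized interactions then coincide with probability tending to one.

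In the idealized interaction, condition on $\hat\pi$ and $\sigma_{K+1}$. The inner products in \eqref{eq:gap} for the $n/M$ indices with $\sigma_{K+1}(i)=1$ are independent, bounded and of mean zero. Their average therefore tends to zero in probability. By the margin in Step~2 and $\Delta_K\le H$, Eq.~\eqref{eq:lower} holds with probability at least $0.99$ for large $n$. Averaging over the parameters gives a fixed MDP in which it holds with at least that probability. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Lower bound.}
Apply Theorem~\ref{thm:lower}(a) with $\tau=0$ and $m=\lceil\log_A(4H)\rceil\le3+\log_AH$. Then $M\ge4H$. Using $-\log(1-y)\le y/(1-y)$, we get
\[
-\log\Big(\gamma^m\Big(1-\frac2M\Big)\Big)\le\frac m{H-1}+\frac1{2H-1}\le\frac{4+\log_AH}{H-1}.
\]
Consequently, even with extended queries,
\[
N(H,A,\varepsilon)+1\ \ge\ \frac{(H-1)\log(1/\varepsilon)}{4+\log_AH}.
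\]
This gives both lower bounds.

\paragraph{Uniform upper bound.}
If $A\ge H$, policy iteration suffices. Otherwise run Algorithm~\ref{alg} with $R=\eta=1$ and $T=\lceil\log_2(2/\varepsilon)\rceil$. Both values of $\Lambda$ satisfy $\Lambda\ge2.7$, $H\le1.5\Lambda$ and $\Lambda=O(H\log A)$. Hence $\log(H\Lambda)\le3\log\Lambda$, and
\[
W\big(\Lambda/\log(H\Lambda)\big)=\Omega(\log\Lambda)=\Omega(\log H).
\]
Each phase therefore uses $O(H\log A/\log H)$ evaluations; this estimate holds for all $A,H\ge2$. There are $O(\log(1/\varepsilon))$ phases. The additive $1$ in the theorem is absorbed because its right-hand side is bounded below by a positive constant.

\paragraph{Leading constant.}
Take $R=1$, $\eta=1/\log H$ and $T=\lceil\log(2/\varepsilon)/\log(1+\eta)\rceil$. By Theorem~\ref{thm:anneal}, the error is at most $\varepsilon H$. In the stated limit, $T=(1+o(1))\log(1/\varepsilon)/\eta$. For $\Lambda=\eta H\log A+2$, we have $\log\big(\Lambda/\log(H\Lambda)\big)=(1+o(1))\log H$, and so
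\[
K(\Lambda)=(1+o(1))\,\frac{\eta H\log A}{\log H}\ \longrightarrow\ \infty .
\]
Phases $1,\dots,T$ thus use $(1+o(1))H\log(1/\varepsilon)/\log_AH$ evaluations. Phase $0$ uses $O(H/\log_AH)$, which is of lower order because $\varepsilon\to0$. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}\label{app:exact}

We proceed in rounds, each starting from a deterministic policy $\pi$. Evaluate it and put $R=\max_{s,a}\big(Q^\pi(s,a)-V^\pi(s)\big)$. If $R=0$, then $\pi$ is optimal. Otherwise $D:=\norm{V^*-V^\pi}$ satisfies $R\le D\le HR$.

Run Algorithm~\ref{alg} from $\pi$ with this $R$, $\eta=1$ and $T=\lceil\log_2(4H^2)\rceil$. Evaluate its output at $\tau=0$, and let $\pi'$ be a deterministic greedy policy for the result. A greedy step does not decrease values, so
\[
\norm{V^*-V^{\pi'}}\le\frac R{2H}<\frac DH .
\]
By the estimate in Appendix~\ref{app:main}, the round uses $O(H\log A)$ evaluations. The next round starts from $\pi'$.

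Let $\ell(s)=V^*(s)-Q^*(s,\pi(s))$. Since $V^*-V^\pi=(I-\gamma P_\pi)^{-1}\ell$, some state has $\ell(s)\ge D/H$. Any deterministic policy that takes $\pi(s)$ at $s$ has error at least $D/H$. So no later round starts from a policy that uses this pair. At most $|\mathcal S|(A-1)$ pairs are suboptimal, which bounds the number of rounds before $R=0$. \qed

\subsection{Proof of Theorem~\ref{thm:strict}}\label{app:strict}

The states are $s_0,\dots,s_{K+1}$ and $\bot$. The state $s_0$ is absorbing with reward $1$, and $\bot$ is absorbing with reward $0$. At $s_i$ with $i\ge1$, the action \emph{stop} pays $\delta$ and moves to $\bot$, and the action \emph{go} pays $0$. In the MDP $\mathsf C_j$, \emph{go} moves to $s_{i-1}$ if $i\le j$ and stays at $s_i$ otherwise. The policy $\pin$ always stops.

Treat the output as query $K+1$. We show by induction on $k$ that the $k$th policy stops surely at every $s_i$ with $i\ge k$, and that the $k$th answer is the same in all $\mathsf C_j$ with $j\ge k$.

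The first $k-1$ answers agree in all $\mathsf C_j$ with $j\ge k-1$, so the $k$th query is the same in all of them. In $\mathsf C_{k-1}$, a policy that goes with probability $p$ at $s_i$, where $i\ge k$, has value $(1-p)\delta/(1-\gamma p)$ there. This is less than $V^{\pin}(s_i)=\delta$ unless $p=0$. Hence the $k$th policy stops at all these states, and they have a common value at any temperature. The MDPs $\mathsf C_j$ with $j\ge k$ differ only in transitions from $s_i$ with $i>k$, and those transitions all lead to such states. So the $k$th answers agree.

In $\mathsf C_{K+1}$, the output therefore has value $\delta$ at $s_{K+1}$, whereas always going earns $\gamma^{K+1}H$. \qed

\end{document}
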